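\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Adaptive Similarity for Near-Optimal Online Learning\\ with Submodular Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many semi-supervised learning methods prefer labelings of low energy, and the energy is usually a submodular function. For the cut of an undirected graph, efficient online learners with nearly optimal mistake bounds are known. We give such a learner for every nonnegative submodular energy on $n$ points, symmetric or not, using only an oracle for its values. The learner runs in polynomial time. Up to a factor $O(\log^2 n)$, it matches every concave mistake bound that any learner can guarantee for that energy, even with unlimited computation. For submodular hypergraphs of rank $r$, it is within a factor $O(r\log^3 n)$ of the minimax bound at all energy levels simultaneously. The method denoises random vectors with the proximal map of the energy. The sensitivity of this map is a pairwise similarity that adapts to the current labeling, and it yields a regularizer that is strongly convex in the maximum norm. We also prove that adaptation is necessary: replacing the energy by a precomputed graph, tree or kernel can cost nearly quadratically more mistakes. The regularizer further gives regret bounds for convex Lipschitz losses.
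\end{abstract}

\section{Introduction}
Graph-based semi-supervised learning methods rank the possible labelings of the data by an energy. The minimum cut method \citep{BlumChawla01} uses the total similarity between the two classes, and label propagation \citep{Zhu03} uses its quadratic relaxation. Directed cuts \citep{Zhou05} express asymmetric relations, such as links or approximate monotonicity. Hypergraph cuts \citep{Hein13} and submodular hypergraphs \citep{LiMilenkovic18} express relations among groups of points. All of these cut functions are submodular, so a labeling of least energy that agrees with given labels can be found in polynomial time.

The standard worst-case test of an energy is online prediction. An adversary presents the points in any order, and the learner guesses each label before it is revealed. Minimizing the energy is not enough here, because many labelings can have nearly the same energy. For undirected graphs there are efficient learners based on the Laplacian \citep{HerbsterPontil06}, on $p$-seminorms \citep{HerbsterLever09} and on low-congestion routing \citep{Fakcharoenphol08}. The optimal mistake bound is known up to constants on trees \citep{CesaBianchi09}. On weighted graphs it is known up to logarithmic factors, in terms of the cut of a random spanning tree \citep{CesaBianchi13}. For directed graphs, \citet{GartnerGarriga07} use path covers to learn the labelings of energy zero. These methods all rely on the paths, trees or Laplacian of a given graph, and a general energy has none. To our knowledge, it has remained open whether submodularity alone permits efficient and nearly optimal online prediction.

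In this paper we show that it does. Let $F$ be a nonnegative submodular energy on $n$ points, and let $D(\Phi)$ be the least concave upper bound on the VC dimension of the labelings with energy at most $\Phi$. We give a polynomial-time learner that makes
\[
O\big(D(F(Y))\log^2 n\big)
\]
mistakes on every labeling $Y$, plus a doubly logarithmic term for parameter tuning. \textit{Here ``nearly optimal'' means that every concave mistake bound of every learner is $\Omega(D)$, for each individual energy.} For symmetric hypergraph energies of bounded rank, the restriction to concave bounds can be dropped. The learner derives a pairwise similarity from the energy and lets it change with the current labeling. Small VC dimension forces many points to have large degree in this similarity, and submodularity keeps these degrees large at all labelings at once.

Our approach is related to general methods of online learning. The halving algorithm \citep{Littlestone88} is nearly optimal on a finite domain, but it has to count labelings. Nearly optimal regularizers exist for very general convex problems \citep{Srebro11}, but the general construction of \citet{Gatmiry25} takes time exponential in the dimension. \citet{GuilloryBilmes11} treat symmetric submodular energies in a different model, where the learner selects the points to be labeled. We use several known ideas. Smoothing by noise is a standard source of online algorithms \citep{Abernethy14}. The order properties of the proximal map are instances of arguments of \citet{Topkis78} and \citet{CrandallTartar80}. Our repeated thinning of the data resembles the cycle cover method of \citet{Frieze82}, and its analysis is an isolation argument in the spirit of \citet{ValiantVazirani86}. The lower bound for precomputed similarities uses a function of \citet{SvitkinaFleischer11}.

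Section~\ref{sec:framework} sets up the problem and defines the similarity. Section~\ref{sec:bound} derives the mistake bound, and Section~\ref{sec:laplacian} compares the method with learning on a fixed graph. Section~\ref{sec:losses} treats other losses, Section~\ref{sec:applications} gives applications, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendix. Throughout, $C$ denotes an absolute constant whose value may change, and $c=10^{-5}$. Arithmetic operations, oracle calls and uniform random draws have unit cost.

\section{Submodular Energy Framework}\label{sec:framework}

\subsection{Online Prediction with a Submodular Energy}
Let $V$ be a set of $n\ge2$ points. A labeling is identified with its positive class $Y\subseteq V$, and $\bone_Y$ is the indicator vector of that class.

\begin{definition}\label{def:energy}
An energy is a function $F\colon 2^V\to\{0,1,\ldots,U\}$, with $U\ge2$, such that
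\[
F(Y\cap Z)+F(Y\cup Z)\le F(Y)+F(Z)\qquad\text{for all }Y,Z\subseteq V.
\]
Its Lov\'asz extension is $\hat F(f)=\int_0^1F(\{f>\tau\})\,d\tau$ for $f\in[0,1]^V$.
\end{definition}

The learner knows $V$, $U$ and the number of rounds $N$, and it may evaluate $F$ on any set. In round $t$ the adversary presents $v_t\in V$, the learner predicts a label, and the adversary reveals $y_t\in\{0,1\}$. The adversary may be adaptive and may repeat points. We write $\err(Y)$ for the number of rounds with $y_t\ne\bone_Y(v_t)$. The sequence is labeled by $Y$ if $\err(Y)=0$.

\subsection{Capacity of a Submodular Energy}
Let $\cH_\Phi=\{Y\colon F(Y)\le\Phi\}$, and let $\vc(\Phi)$ be its VC dimension, taken to be $0$ if the class is empty.

\begin{definition}\label{def:capacity}
A pair $(a,b)$ with $a>0$ and $b\ge1$ is valid if $\vc(\Phi)\le a\Phi+b$ for all $\Phi\ge0$. The capacity of $F$ is the function
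\[
D(\Phi)=\inf\{a\Phi+b\colon (a,b)\text{ is valid}\}.
\]
\end{definition}

Thus $D$ is the least concave function above $\max\{1,\vc\}$. The next lemma shows that it limits all learners, regardless of their running time.

\begin{lemma}\label{lemma:lower}
For every randomized learner and every $\Phi$ with $\cH_\Phi\ne\emptyset$, some sequence labeled by a member of $\cH_\Phi$ forces at least $\vc(\Phi)/2$ expected mistakes. Moreover, let $B\colon[0,\infty)\to[0,\infty)$ be concave. If some learner makes at most $B(F(Y))$ expected mistakes for every $Y$ and every sequence labeled by $Y$, then $D\le 2B+1$.
\end{lemma}

\subsection{Similarity Induced by the Proximal Map}\label{sec:prox}
Fix a valid pair $(a,b)$ and put $\beta=b+2$. Define $G(\emptyset)=G(V)=0$, and $G(Y)=aF(Y)$ for all other $Y$. The function $G$ is submodular, since $\emptyset$ and $V$ never occur in an incomparable pair. For nonempty $T\subseteq V$ and $Z\subseteq T$, let
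\[
G_T(Z)=\min\{G(Y)\colon Y\cap T=Z\}.
\]
Partial minimization preserves submodularity. Hence $G_T$ is nonnegative and submodular, and it vanishes at $\emptyset$ and at $T$. Furthermore,
\begin{align}\label{eq:vc}
\text{the VC dimension of }\{Z\colon G_T(Z)\le k\}\text{ is at most }k+\beta\quad\text{for all }k\ge0.
\end{align}
To see this, give two points of a shattered set opposite labels. The remaining points are then shattered by sets other than $\emptyset$ and $V$, and these sets lie in $\cH_{k/a}$.

For $h\in\R^T$ let $\hat G_T(h)=\int_{\R}G_T(\{h>\tau\})\,d\tau$. This function is convex and positively homogeneous \citep{Lovasz83}, and it does not change when a constant is added to $h$. Define
\begin{align}\label{eq:envelope}
m_T(w)=\min_{h\in\R^T}\Big\{\hat G_T(h)+\tfrac12\|h-w\|_2^2\Big\},\qquad M_T(z)=\E\,m_T(z+\zeta),
\end{align}
where $\zeta$ is uniform on $[-1,1]^T$. The unique minimizer in (\ref{eq:envelope}) is the proximal map $P_T(w)$, which is a denoised version of $w$. We call two points similar when the input at one affects the denoised value at the other.

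\begin{definition}\label{def:similarity}
For $u,v\in T$, the similarity and the degree at $z\in\R^T$ are
\[
S_{vu}(z)=\frac{\partial}{\partial z_u}\,\E\,[P_T(z+\zeta)]_v,\qquad \kappa_v(z)=\sum_{u\ne v}S_{vu}(z).
\]
\end{definition}

\begin{lemma}\label{lemma:similarity}
The function $M_T$ is convex and twice continuously differentiable. The matrix $S(z)$ is symmetric and nonnegative, and its rows sum to $1$. Moreover:
\begin{enumerate}
\item[(i)] $d^\top\nabla^2M_T(z)\,d=\frac12\sum_{u,v\in T}S_{uv}(z)(d_u-d_v)^2$ for all $d\in\R^T$;
\item[(ii)] $|\kappa_v(z+g)-\kappa_v(z)|\le\rho/2$ for all $\rho>0$ and $g\in[0,\rho]^T$;
\item[(iii)] $\sum_{v\in T}\kappa_v(z)\ge2\,\E\langle\nabla m_T(z+\zeta),\zeta\rangle$.
\end{enumerate}
\end{lemma}

Part (ii) is where submodularity gives more than convexity. All coordinates may move at once, and the change in each degree is still independent of $|T|$.

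\section{Mistake Bound from Adaptive Similarity}\label{sec:bound}
In this section we build a regularizer from the functions $M_T$. The first step is to find a base point $z$ with two properties: $M_T$ cannot decrease much near $z$, and many degrees at $z$ are large. One convex problem provides both. Let
\[
\Lambda_T(z)=M_T(z)+\beta\|z\|_\infty .
\]

\begin{lemma}\label{lemma:degree}
Suppose that $|T|\ge200\beta$. Then $\Lambda_T(z)\ge\frac52c|T|$ for every $z$. If in addition
\begin{align}\label{eq:nearmin}
\Lambda_T(z)\le\inf\Lambda_T+c^2/n^3,
\end{align}
then $\|z\|_\infty\le n$, and at least $c|T|$ points $v\in T$ have $\kappa_v(z)\ge3c$.
\end{lemma}

\begin{definition}\label{def:anchor}
If $|T|\ge200\beta$, an anchor of $T$ is a pair $(z,A)$ such that $z$ satisfies (\ref{eq:nearmin}) and
\[
\{v\colon\kappa_v(z)\ge3c\}\subseteq A\subseteq\{v\colon\kappa_v(z)\ge2c\}.
\]
Its local regularizer is
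\[
R_T(f)=\frac{M_T(z+2cf)-M_T(z)+\beta}{4c^2},\qquad f\in[0,1]^T .
\]
If $0<|T|<200\beta$, the anchor is $(0,T)$ and the local regularizer is $R_T(f)=\frac12\|f\|_2^2$.
\end{definition}

\begin{lemma}\label{lemma:local}
Every anchor has $|A|\ge c|T|$. For all $f\in[0,1]^T$ and $d\in\R^T$,
\[
0\le R_T(f)\le\frac{\hat G_T(f)+\beta}{4c^2},\qquad d^\top\nabla^2R_T(f)\,d\ge c\,\gamma^2 .
\]
Here $\gamma$ is the length of the set of $\tau>0$ for which $\{v\in T\colon d_v>\tau\}$ consists of exactly one point, and that point is in $A$.
\end{lemma}

The lemma guarantees curvature only in directions where a single point of $A$ stands out. To cover every direction we thin the data at random. Fix an anchor rule, that is, a distribution over the anchors of each $T$. Start from $T_0=V$. While $T_j$ is nonempty, draw an anchor $(z_j,A_j)$ of $T_j$, and form $T_{j+1}$ by deleting each point of $A_j$ independently with probability $1/2$. We call this sequence a cascade, and we write $J$ for its number of nonempty sets. With $L=(6/c)\ln n$, the regularizer is
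\begin{align}\label{eq:R}
R(f)=\frac{9L}{4c}\;\E\sum_{j=0}^{J-1}R_{T_j}(f|_{T_j}),\qquad f\in[0,1]^V .
\end{align}

\begin{theorem}[Regularizer of a Submodular Energy]\label{theorem:regularizer}
For every valid pair $(a,b)$, every anchor rule, every $f\in[0,1]^V$ and every $d\in\R^V$,
\[
d^\top\nabla^2R(f)\,d\ge\|d\|_\infty^2,\qquad 0\le R(f)\le C\big(a\hat F(f)+b\big)\ln^2n .
\]
\end{theorem}

The learner follows the regularized leader. Given $\eta\in(0,1]$, a set $I$ of past rounds, and convex $1$-Lipschitz losses $\ell_s\colon[0,1]\to\R$ with computable subgradients, it approximates
\begin{align}\label{eq:ftrl}
f_I=\argmin_{f\in[0,1]^V}\Big\{R(f)+\eta\sum_{s\in I}\ell_s(f(v_s))\Big\}.
\end{align}

\begin{lemma}\label{lemma:compute}
Let $(a,b)$ be valid and let $\varepsilon,\delta\in(0,1)$. There are an anchor rule and a randomized algorithm with running time polynomial in $n$, $N$, $1/\varepsilon$ and $1/\delta$ with the following property. Given $N$ adaptively chosen problems (\ref{eq:ftrl}) with $|I|\le N$, with probability at least $1-\delta$ the algorithm returns every solution to within $\varepsilon$ in the maximum norm.
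\end{lemma}

For classification we take $\ell_s(p)=|p-y_s|$, $\eta=1/8$ and $\varepsilon=1/4$, and we let $I$ be the set of past mistakes. The prediction is $1$ exactly when the computed value at $v_t$ is at least $1/2$. A valid pair need not be known: we run one copy for each pair in a geometric grid and combine the copies by weighted majority. This gives the main result.

\begin{theorem}[Mistake Bound for Every Submodular Energy]\label{theorem:mistakes}
There is a randomized learner with running time polynomial in $n$, $N$, $\log U$ and $1/\delta$ such that the following holds for every energy $F$ and every adversary. With probability at least $1-\delta$, its number of mistakes is at most
\begin{align}\label{eq:main}
C\min_{Y\subseteq V}\Big\{\err(Y)+D(F(Y))\ln^2n\Big\}+C\ln\ln(nU).
\end{align}
In particular, suppose that some learner guarantees a concave mistake bound $B$ as in Lemma~\ref{lemma:lower}. Then on sequences labeled by $Y$, the bound (\ref{eq:main}) is at most $C(B(F(Y))+1)\ln^2n+C\ln\ln(nU)$.
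\end{theorem}

\begin{remark}
At least one logarithmic factor in (\ref{eq:main}) is necessary. On a directed path, the labelings of energy zero are the $n+1$ thresholds. Hence $D(0)=1$, while binary search by the adversary forces $\Omega(\log n)$ mistakes.
\end{remark}

\begin{remark}
The upper bounds use the integrality of $F$ only to limit the size of the grid. If a valid pair is given, then $F$ may be any nonnegative real submodular function, and a single copy makes at most $8\,\err(Y)+C(aF(Y)+b)\ln^2n$ mistakes.
\end{remark}

\section{A Graph Laplacian Perspective}\label{sec:laplacian}
By Lemma~\ref{lemma:similarity}, the Hessian $\nabla^2R(f)$ is a graph Laplacian plus a nonnegative diagonal matrix. We may regard the diagonal as a set of edges to an extra ground vertex. The first inequality of Theorem~\ref{theorem:regularizer} then says that every point has effective resistance at most $1$ to the ground. If this graph did not depend on $f$, Theorem~\ref{theorem:mistakes} would be a bound of the familiar form ``cut times resistance'' \citep{HerbsterPontil06}.

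One may therefore ask whether a single good graph could be extracted from $F$ in advance and passed to an existing learner. The next theorem rules this out, together with every other precomputed summary of the energy.

\begin{theorem}[Cost of a Precomputed Similarity]\label{theorem:static}
Consider any randomized learner that evaluates the energy at most $q$ times, all before the first label is revealed. Its computation is otherwise unrestricted. There are a symmetric energy $F$ with values at most $n$ and a labeling $X$ such that $D(F(X))\le C\sqrt n\ln n$, and the learner makes at least
\[
\frac n2-2q\,n^{1-2\ln n}
\]
expected mistakes on a sequence labeled by $X$.
\end{theorem}

For polynomial $q$, such a learner is essentially no better than guessing. On the same instances, Theorem~\ref{theorem:mistakes} gives $O(\sqrt n\log^3n)$ mistakes.

\section{Extension to General Convex Losses}\label{sec:losses}
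Theorem~\ref{theorem:regularizer} controls $R$ at fractional labelings too, so it applies to regression under a Lov\'asz penalty. Examples are total variation on a hypergraph and nearly isotonic regression on a directed graph. In round $t$ the learner now predicts $p_t\in[0,1]$ at $v_t$, and the adversary reveals a convex $1$-Lipschitz loss $\ell_t$.

\begin{theorem}[Regret for Convex Losses]\label{theorem:regret}
Let a valid pair $(a,b)$ and a budget $\Phi\ge0$ be given. There is a learner with running time polynomial in $n$, $N$ and $1/\delta$ such that, with probability at least $1-\delta$, every $f\in[0,1]^V$ with $\hat F(f)\le\Phi$ satisfies
\[
\sum_{t=1}^N\ell_t(p_t)-\sum_{t=1}^N\ell_t(f(v_t))\le C\sqrt{N(a\Phi+b)}\,\ln n .
\]
\end{theorem}

\begin{remark}
For the absolute loss and $N\ge\vc(\Phi)$, random labels on a shattered set force regret $\Omega(\sqrt{N\vc(\Phi)})$. Theorem~\ref{theorem:regret} is therefore optimal up to a factor $O(\log n)$ whenever $a\Phi+b=O(\vc(\Phi))$.
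\end{remark}

\section{Applications}\label{sec:applications}
We now specialize Theorem~\ref{theorem:mistakes} to two common families of energies.

\subsection{Application to Submodular Hypergraphs}
A submodular hypergraph of rank $r$ has energy $F(Y)=\sum_eF_e(Y\cap e)$, where every hyperedge $e\subseteq V$ has at most $r$ points. Each $F_e$ is nonnegative and submodular, with $F_e(\emptyset)=0$ and $F_e(Z)=F_e(e\setminus Z)$. For these energies the capacity is close to the VC dimension at every level, so we can compare with arbitrary mistake bounds. Let $\mathrm{OPT}(\Phi)$ be the minimax expected number of mistakes on sequences labeled by members of $\cH_\Phi$, for learners that know $\Phi$ and have unlimited computation.

\begin{theorem}[Minimax Bound for Submodular Hypergraphs]\label{theorem:hypergraph}
For a submodular hypergraph of rank $r$ and every $\Phi\ge0$,
\[
D(\Phi)\le\big(1+r\lceil\log_2n\rceil\big)\big(\vc(\Phi)+1\big).
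\]
Consequently, on a sequence labeled by any $Y$, the learner of Theorem~\ref{theorem:mistakes} makes at most
\[
Cr\,\mathrm{OPT}(F(Y))\ln^3n+C\ln\ln(nU)
\]
mistakes with probability at least $1-\delta$.
\end{theorem}

The learner does not need to know the hyperedges, the rank or the value $F(Y)$.

\subsection{Application to Directed Graphs}
For a directed graph with nonnegative integer weights, let $F(Y)$ be the total weight of the arcs leaving $Y$. An arc $(u,v)$ expresses the belief that $v$ is positive whenever $u$ is, and $F$ charges for the violated beliefs. Theorem~\ref{theorem:mistakes} matches every achievable concave bound on every such graph, up to the factor $O(\log^2n)$ and the tuning term. The graph may have cycles, and the labeling may violate any number of arcs.

As an example, suppose that the weights are $1$ and that the underlying undirected graph has independence number $\alpha$. By Tur\'an's theorem, any $k$ points span at least $k(k-\alpha)/(2\alpha)$ arcs. A random labeling violates a quarter of these arcs on average. Hence $\vc(\Phi)\le\alpha+\sqrt{8\alpha\Phi}$. The right side is concave, so the leading term of (\ref{eq:main}) on a sequence labeled by $Y$ is
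\[
O\Big(\big(\alpha+\sqrt{\alpha F(Y)}\big)\log^2n\Big).
\]
The directions cannot be discarded. All transitive tournaments have $\alpha=1$ and the same underlying graph, yet every labeling has energy zero in one of them.

\section{Conclusions}\label{sec:conclusions}
Every submodular energy admits a polynomial-time online learner that matches all achievable concave mistake bounds up to a factor $O(\log^2n)$. The learner uses a similarity induced by the proximal map of the energy, and no similarity computed in advance can replace it. For submodular hypergraphs of bounded rank, the learner is nearly minimax at every energy level. We do not prove this pointwise statement for all energies, since $D(\Phi)$ can be much larger than $\vc(\Phi)$ when the VC dimension jumps above level $\Phi$. We also do not know whether the second logarithmic factor is needed. No attempt was made to optimize the constants or the degree of the running time.

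\section{Appendix}
When $T$ is fixed we omit it from $m_T$, $M_T$, $P_T$ and $\Lambda_T$.

\subsection{Proof of Lemma~\ref{lemma:lower}}
\begin{proof}
Present a set of $\vc(\Phi)$ points shattered by $\cH_\Phi$, with independent uniform labels. Every outcome agrees with a member of $\cH_\Phi$, and every prediction is wrong with probability $1/2$. This proves the first claim.

A nonnegative concave function on $[0,\infty)$ is nondecreasing, so the first claim gives $\vc\le2B$. For $\Phi>0$, take a supporting line of $2B+1$ at $\Phi$. It lies above $\vc$, its slope is nonnegative, and its intercept is at least $1$. Any increase of the slope gives a valid pair, so $D(\Phi)\le2B(\Phi)+1$. Finally, $F$ is integer valued, so the pair $(n,\max\{1,\vc(0)\})$ is valid. Hence $D(0)=\max\{1,\vc(0)\}\le2B(0)+1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:similarity}}
We use the following facts about the envelope of a finite convex function \citep{Moreau65}. The function $m$ is convex and differentiable, its gradient is $\nabla m(w)=w-P(w)$, and this gradient is $1$-Lipschitz in the Euclidean norm. In our case also $m\ge0$ and $m(0)=0$, so $\nabla m(0)=0$.

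\begin{proof}
We first show that
\begin{align}\label{eq:order}
w\le w'\ \Longrightarrow\ P(w)\le P(w'),\qquad P(w+t\bone)=P(w)+t\bone .
\end{align}
The second property holds because $\hat G_T$ ignores additive constants. For the first, let $h=P(w)$ and $h'=P(w')$. Applying submodularity to each level set gives
\[
\hat G_T(h\wedge h')+\hat G_T(h\vee h')\le\hat G_T(h)+\hat G_T(h').
\]
Replacing $(h,h')$ by $(h\wedge h',h\vee h')$ changes the sum of the two quadratic terms in (\ref{eq:envelope}) by
\[
\sum_{v\colon h_v>h'_v}(h_v-h'_v)(w_v-w'_v)\le0 .
\]
The new pair therefore also consists of minimizers, and uniqueness gives $h\wedge h'=h$.

Let $\zeta^{u,+}$ and $\zeta^{u,-}$ be $\zeta$ with coordinate $u$ set to $1$ and to $-1$. Differentiating the integral over the cube $z+[-1,1]^T$ gives
\begin{align}\label{eq:faces}
S_{vu}(z)=\tfrac12\,\E\big[P(z+\zeta^{u,+})_v-P(z+\zeta^{u,-})_v\big].
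\end{align}
This is continuous in $z$, and it is nonnegative by (\ref{eq:order}). Since $\nabla M(z)=z-\E P(z+\zeta)$, the function $M$ is twice continuously differentiable, and its Hessian is the identity minus $S$. In particular $S$ is symmetric. Its rows sum to $1$ by the second part of (\ref{eq:order}). This proves (i), and it shows that $\kappa_v=1-S_{vv}\in[0,1]$.

If $g\in[0,\rho]^T$, then (\ref{eq:order}) gives $P(w)\le P(w+g)\le P(w)+\rho\bone$ for all $w$. So when $z$ is replaced by $z+g$, each of the two values of $P$ in (\ref{eq:faces}) rises by an amount in $[0,\rho]$. Thus $S_{vv}$ changes by at most $\rho/2$, which proves (ii).

For (iii), fix all coordinates of $\zeta$ except $\zeta_v$, and let $\phi(t)$ be the $v$-th coordinate of $\nabla m(z+\zeta)$ at $\zeta_v=t$. The function $\phi$ is nondecreasing because $m$ is convex. Hence
\[
\E_{\zeta_v}[\zeta_v\phi(\zeta_v)]=\tfrac12\int_0^1t\big(\phi(t)-\phi(-t)\big)\,dt\le\tfrac14\big(\phi(1)-\phi(-1)\big).
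\]
By (\ref{eq:faces}), the right side has expectation $\kappa_v(z)/2$. Summing over $v$ proves (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:degree}}
\begin{proof}
\emph{Step 1: random labels are far from all cheap labelings.} Let $W\subseteq T$. Let $\sigma\subseteq W$ contain each point independently, with probabilities in $[1/4,3/4]$. We claim that
\begin{align}\label{eq:random}
\E\min_{Z\subseteq T}\Big\{G_T(Z)+|(Z\cap W)\triangle\sigma|\Big\}\ge\frac{|W|}{100}-\frac\beta2 .
\end{align}
Put $k=|W|/50-\beta$. We may assume that $k>0$, and then $|W|>50$. By (\ref{eq:vc}) and Sauer's lemma \citep{Sauer72}, the number of traces on $W$ of sets with $G_T(Z)\le k$ is at most
\[
\sum_{i\le|W|/50}\binom{|W|}{i}\le(50e)^{|W|/50}.
\]
A Hamming ball of radius $k$ obeys the same bound. Each value of $\sigma$ has probability at most $(3/4)^{|W|}$. So the minimum in (\ref{eq:random}) is at most $k$ with probability at most
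\[
(3/4)^{|W|}(50e)^{|W|/25}\le e^{-0.09|W|}\le1/2 .
\]
Its expectation is therefore at least $k/2$, as claimed.

\emph{Step 2: the lower bound on $\Lambda$.} Fix $z$, and let $h=P(z+\zeta)$ and $x=z+\zeta-h$. For each $\tau$, apply (\ref{eq:random}) with
\[
W_\tau=\{v\colon|z_v-\tau|\le1/2\},\qquad \sigma_\tau=\{v\in W_\tau\colon z_v+\zeta_v>\tau\},
\]
and bound the minimum from above by its value at $Z_\tau=\{h>\tau\}$. Now integrate over $|\tau|\le\|z\|_\infty+1/2$. The integral of $|W_\tau|$ equals $|T|$. The integrals of $G_T(Z_\tau)$ and of $|(Z_\tau\cap W_\tau)\triangle\sigma_\tau|$ are at most $\hat G_T(h)$ and $\|x\|_1$. Hence
\[
\E\big[\hat G_T(h)+\|x\|_1\big]\ge\frac{|T|}{100}-\beta\|z\|_\infty-\frac\beta2 .
\]
Since $|x_v|\le50x_v^2+1/200$, the left side is at most $100M(z)+|T|/200$. Using $|T|\ge200\beta$, we obtain
\[
100\,\Lambda(z)\ge\frac{|T|}{200}-\frac\beta2\ge\frac{|T|}{400},
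\]
which is the bound $\Lambda(z)\ge\frac52c|T|$.

\emph{Step 3: the degrees.} Let $z$ satisfy (\ref{eq:nearmin}). Taking $h=0$ in (\ref{eq:envelope}) shows that $\Lambda(0)\le|T|/6$. Therefore $\|z\|_\infty\le\Lambda(z)\le n$ and $\|z\|_2^2\le n^3$. The gradient of $M$ is $1$-Lipschitz, so for $t=c/n^3$,
\[
-\frac{c^2}{n^3}\le\Lambda((1-t)z)-\Lambda(z)\le-t\langle\nabla M(z),z\rangle+\frac{t^2n^3}{2}-t\beta\|z\|_\infty .
\]
It follows that $\langle\nabla M(z),z\rangle+\beta\|z\|_\infty\le2c$. Convexity and $m(0)=0$ give $\langle\nabla m(w),w\rangle\ge m(w)$. Taking $w=z+\zeta$ and averaging,
\[
\E\langle\nabla m(z+\zeta),\zeta\rangle\ge M(z)-\langle\nabla M(z),z\rangle\ge\Lambda(z)-2c\ge2c|T| .
\]
By Lemma~\ref{lemma:similarity}(iii), the degrees sum to at least $4c|T|$. Those below $3c$ contribute at most $3c|T|$, and every degree is at most $1$. So at least $c|T|$ degrees are at least $3c$.
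\end{proof}

\subsection{Proof of Lemma~\ref{lemma:local}}
\begin{proof}
The function $R_T$ is convex, so the Hessian bound is trivial when $\gamma=0$. When $\gamma>0$, there is a point $v\in A$ with $d_v\ge\gamma$ and $d_v-d_u\ge\gamma$ for all other $u\in T$.

If $|T|<200\beta$, then $A=T$ and $0\le R_T\le100\beta$. The Hessian form equals $\|d\|_2^2\ge\gamma^2$, so all claims hold.

Now let $|T|\ge200\beta$. Lemma~\ref{lemma:degree} gives $|A|\ge c|T|$. By (\ref{eq:nearmin}),
\[
M(z+2cf)\ge M(z)-2c\beta-c^2/n^3\ge M(z)-\beta,
\]
so $R_T\ge0$. The function $\hat G_T$ is subadditive. Using the candidate $h=P(w)+2cf$ in (\ref{eq:envelope}) therefore gives $m(w+2cf)\le m(w)+2c\,\hat G_T(f)$, and the upper bound on $R_T$ follows. Finally, Lemma~\ref{lemma:similarity}(ii) gives $\kappa_v(z+2cf)\ge2c-c=c$. By Lemma~\ref{lemma:similarity}(i),
\[
d^\top\nabla^2R_T(f)\,d=d^\top\nabla^2M(z+2cf)\,d\ge\sum_{u\ne v}S_{vu}(z+2cf)(d_v-d_u)^2\ge c\,\gamma^2 .\qedhere
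\]
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:regularizer}}
\begin{proof}
Since $|A_j|\ge c|T_j|$, we have $\Pr[J>j]\le\E|T_j|\le ne^{-cj/2}$. Thus the cascade ends almost surely, and
\[
\E J\le\sum_{j\ge0}\min\{1,ne^{-cj/2}\}\le\frac2c\ln n+\frac2c+2\le L .
\]
For $f\in[0,1]^V$, comparing level sets gives $\hat G_T(f|_T)\le a\hat F(f)$. Lemma~\ref{lemma:local} then yields
\[
0\le R(f)\le\frac{9L^2}{16c^3}\big(a\hat F(f)+b+2\big),
\]
which is the second claim.

The gradients and Hessians of the local regularizers are uniformly bounded on the cube, and $\E J$ is finite. So we may differentiate (\ref{eq:R}) under the expectation. Fix $f$ and $d\ne0$. After scaling $d$, and negating it if necessary, we have $\max_vd_v=\|d\|_\infty=1$. Let $\gamma_j$ be the quantity $\gamma$ of Lemma~\ref{lemma:local} for $T_j$, $A_j$ and $d|_{T_j}$.

Fix $\tau\in(0,1)$ and let $K_j=|\{v\in T_j\colon d_v>\tau\}|$. This count starts at $1$ or more, never increases, and ends at $0$. Condition on the cascade up to and including the anchor of $T_j$, and suppose that $K_j=k\ge2$. The event $K_{j+1}=0$ is possible only if all $k$ points lie in $A_j$. In that case it has probability $2^{-k}$, while $K_{j+1}=1$ has probability $k2^{-k}$. Summing over $j$, a jump from a value at least $2$ to $0$ is at most half as likely as a jump from such a value to $1$. The two events are disjoint, so the first has probability at most $1/3$.

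Hence, with probability at least $2/3$, some $j$ has $K_j=1$ and $K_{j+1}=0$. The last point above $\tau$ is deleted at that step, so it belongs to $A_j$, and $\tau$ is counted in $\gamma_j$. Integrating over $\tau$ gives $\E\sum_{j<J}\gamma_j\ge2/3$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{j<J}\gamma_j^2\ge\frac{(2/3)^2}{\E J}\ge\frac4{9L}.
\]
Lemma~\ref{lemma:local} and (\ref{eq:R}) now give $d^\top\nabla^2R(f)\,d\ge\frac{9L}{4c}\cdot c\cdot\frac4{9L}=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:compute}}
We use three standard results.
\begin{enumerate}
\item[(a)] A submodular function can be minimized in strongly polynomial time from an oracle for its values \citep{Schrijver00}.
\item[(b)] The proximal map of a Lov\'asz extension on $k$ points can be computed exactly with $O(k)$ submodular minimizations \citep{Fujishige80,Bach13}.
\item[(c)] Suppose that a convex function on a box of Euclidean diameter $\Delta$ has unbiased subgradient estimates with second moment at most $\Gamma^2$. Then $k$ steps of averaged projected stochastic subgradient descent give expected suboptimality at most $\Delta\Gamma/\sqrt k$ \citep{Nemirovski09}. By Markov's inequality, $k\ge(\Delta\Gamma/(\xi\theta))^2$ steps give suboptimality at most $\xi$ with probability at least $1-\theta$.
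\end{enumerate}

\begin{proof}
By (a) we can evaluate $G_T$ in polynomial time. By (b) we can then compute $P_T$ and $\nabla m_T$ exactly. Note that $\|\nabla m_T(w)\|_2\le\|w\|_2$.

\emph{Anchors.} Only the case $|T|\ge200\beta$ needs work. Fix a failure probability $\theta\in(0,1)$. The minimizers of $\Lambda_T$ lie in $[-n,n]^T$. On this box, $\nabla m_T(z+\zeta)$ plus a subgradient of $\beta\|z\|_\infty$ is an unbiased subgradient estimate of polynomial norm. So (c) finds a point $z$ satisfying (\ref{eq:nearmin}) with probability at least $1-\theta/2$. By (\ref{eq:order}) and (\ref{eq:faces}), each $\kappa_v(z)$ is the mean of a computable random variable in $[0,1]$. By Hoeffding's inequality, sampling estimates all the degrees to within $c/2$ with probability at least $1-\theta/2$. Let $A$ consist of the points whose estimate is at least $5c/2$.

This procedure takes time polynomial in $n$ and $1/\theta$, and it returns an anchor with probability at least $1-\theta$. We define the anchor rule to be its output distribution conditioned on returning an anchor. This fixes a deterministic function $R$.

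\emph{Minimization.} Suppose first that we can sample exactly from the anchor rule. Run one cascade and draw one vector $\zeta$ for each level. Replacing each $\nabla M_T(\cdot)$ by $\nabla m_T(\cdot+\zeta)$ gives an unbiased estimate of $\nabla R(f)$. Every anchor has $\|z\|_\infty\le n$, and $\Pr[J>j]\le ne^{-cj/2}$. So the second moment of this estimate is bounded by a polynomial in $n$ that does not depend on $\theta$. The losses add a subgradient of norm at most $N$.

By (c), with fresh samples for each problem, all $N$ problems are solved to suboptimality $\varepsilon^2/2$ with probability at least $1-\delta/3$. By the strong convexity in Theorem~\ref{theorem:regularizer}, each answer is then within $\varepsilon$ of the minimizer in the maximum norm. The total number $k$ of cascades is polynomial in $n$, $N$, $1/\varepsilon$ and $1/\delta$, and it does not depend on $\theta$.

\emph{Coupling.} The expected number of anchors drawn is at most $kL$. We stop the algorithm if it needs more than $Q=\lceil3kL/\delta\rceil$ anchors, which happens with probability at most $\delta/3$. Set $\theta=\delta/(3Q)$, and use the unconditioned procedure in place of the anchor rule. The two executions can be coupled to agree except with probability $Q\theta=\delta/3$. The total failure probability is at most $\delta$.
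\end{proof}

\subsection{Proof of Theorem~\ref{theorem:mistakes}}
We use the standard bound for following the regularized leader \citep[Theorem 2.11]{ShalevShwartz12}. Let $R\ge0$ be $1$-strongly convex in some norm, and let the losses be convex and $1$-Lipschitz in that norm. Let $f_t$ solve (\ref{eq:ftrl}) for the rounds of $I$ that precede $t$. Then every $f\in[0,1]^V$ satisfies
\begin{align}\label{eq:regret}
\sum_{t\in I}\big(\ell_t(f_t(v_t))-\ell_t(f(v_t))\big)\le\frac{R(f)}\eta+\eta|I| .
\end{align}
By Theorem~\ref{theorem:regularizer}, this applies with the maximum norm.

\begin{proof}
Consider a copy with a valid pair $(a,b)$, on the success event of Lemma~\ref{lemma:compute}. Let $I$ be the set of its mistakes. In a round $t\in I$, the computed value is at distance at least $1/2$ from $y_t$, so $|f_t(v_t)-y_t|\ge1/4$. Taking $f=\bone_Y$ and $\eta=1/8$ in (\ref{eq:regret}) gives $|I|/4-\err(Y)\le8R(\bone_Y)+|I|/8$. Since $\hat F(\bone_Y)=F(Y)$,
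\begin{align}\label{eq:copy}
|I|\le8\,\err(Y)+64R(\bone_Y)\le8\,\err(Y)+C\big(aF(Y)+b\big)\ln^2n\qquad\text{for all }Y.
\end{align}

The grid consists of the pairs $(2^i/U,2^j)$ with integers $i,j\ge0$ and both entries at most $2n$. It has $O(\log^2(nU))$ members. Let $(a,b)$ be any valid pair. Since $F$ is integer valued and $\vc\le n$, the pair stays valid when each entry is capped at $n$. Rounding up then gives a valid grid pair $(a',b')$ with $a'\le\max\{2a,1/U\}$ and $b'\le2b$. Thus
\[
a'F(Y)+b'\le2\big(aF(Y)+b\big)+1\le3\big(aF(Y)+b\big).
\]
So for each $Y$, some valid grid pair has $a'F(Y)+b'\le3D(F(Y))$.

Run all copies, each updating on its own mistakes, and divide $\delta$ equally among them. A copy that exceeds the time bound of Lemma~\ref{lemma:compute} is stopped and predicts $0$ from then on. This keeps the running time polynomial for invalid pairs as well. With probability at least $1-\delta$, every valid copy satisfies (\ref{eq:copy}). Weighted majority over $k$ predictors makes at most $3(M^*+\log_2k)$ mistakes, where $M^*$ is the number made by the best predictor \citep{LittlestoneWarmuth94}. This proves (\ref{eq:main}). The last claim follows from Lemma~\ref{lemma:lower}.
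\end{proof}

\subsection{Proof of Theorem~\ref{theorem:static}}
\begin{proof}
Let $k=\lceil\sqrt n\ln n\rceil$. Following \citet{SvitkinaFleischer11}, define
\[
F_0(Y)=\min\{|Y|,n-|Y|\},\qquad F_X(Y)=\min\{F_0(Y),\,k+F_0(Y\triangle X)\}.
\]
To see that $F_X$ is submodular, add two auxiliary vertices. Join the first to the points of $X$ and the second to the points of $V\setminus X$ by unit edges, and join the two by an edge of weight $k$. Then $F_X$ is the cut function of this graph, minimized over the labels of the auxiliary vertices.

The sets with $F_X(Y)\le\Phi$ lie in four Hamming balls of radius $\Phi$. Suppose that they shatter a set $W$ with $|W|\ge4\Phi$. Hoeffding's inequality gives $1\le4e^{-|W|/8}$, so $|W|\le11$. Hence $(4,11)$ is valid, and $D(F_X(X))\le4k+11$.

Now draw $X$ uniformly from the subsets of $V$. For fixed $Y$, the inequality $F_X(Y)\ne F_0(Y)$ requires $\big||Y\triangle X|-n/2\big|>k$. This has probability at most $2e^{-2k^2/n}\le2n^{-2\ln n}$. Run the learner with the oracle $F_0$, and present each point once with its label under $X$. The queries precede the labels, so they are independent of $X$. The learner makes exactly $n/2$ mistakes in expectation. With the same random choices, the run with the oracle $F_X$ is identical except with probability at most $2qn^{-2\ln n}$. Its expected number of mistakes is therefore at least $n/2-2qn^{1-2\ln n}$, and some fixed $X$ attains this bound.
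\end{proof}

\subsection{Proof of Theorem~\ref{theorem:regret}}
\begin{proof}
Let $B=C(a\Phi+b)\ln^2n\ge1$ be the bound of Theorem~\ref{theorem:regularizer} on $R(f)$ for $\hat F(f)\le\Phi$. If $N\le B$, then any predictions have regret at most $N\le\sqrt{NB}$. Otherwise, update in every round, with $\eta=\sqrt{B/N}$ and $\varepsilon=1/N$, and predict the computed value at $v_t$. By (\ref{eq:regret}) and Lemma~\ref{lemma:compute}, the regret is at most $2\sqrt{NB}+1$ with probability at least $1-\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:hypergraph}}
The argument isolates points with logarithmically many cuts, as in \citet{LiPanigrahi20}.

\begin{proof}
Let $k=\vc(\Phi)+1$ and $p=\lceil\log_2n\rceil$. The case $\Phi=0$ follows from $D(0)=\max\{1,\vc(0)\}$, so let $\Phi>0$. Take any $\Phi'\ge0$ and any set $W$ shattered by $\cH_{\Phi'}$. Choose $Y_1,\ldots,Y_p\in\cH_{\Phi'}$ that give the points of $W$ distinct membership patterns. For $v\in W$, let $Z_v$ be the set of points of $V$ with the same pattern as $v$. These sets are disjoint, and $Z_v\cap W=\{v\}$.

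Each $Z_v$ is an intersection of the sets $Y_i$ or their complements. Since $F_e$ is nonnegative, symmetric and submodular, $F_e(Z_v\cap e)\le\sum_iF_e(Y_i\cap e)$. At most $r$ of the sets $Z_v$ meet $e$, and the others contribute $F_e(\emptyset)=0$. Hence
\[
\sum_{v\in W}F(Z_v)\le r\sum_{i=1}^pF(Y_i)\le rp\,\Phi' .
\]
On the other hand, any $k$ of the sets $Z_v$ have total energy greater than $\Phi$. Otherwise all their unions would lie in $\cH_\Phi$, by subadditivity, and $\cH_\Phi$ would shatter $k$ points. Taking disjoint groups of $k$ points of $W$ gives $\lfloor|W|/k\rfloor\,\Phi\le rp\,\Phi'$, and so
\[
|W|\le\frac{krp}{\Phi}\,\Phi'+k .
\]
Thus $(krp/\Phi,k)$ is valid, and $D(\Phi)\le(1+rp)k$.

Finally, $\emptyset$ and $V$ belong to $\cH_\Phi$, so $\vc(\Phi)\ge1$. Lemma~\ref{lemma:lower} then gives $k\le2\vc(\Phi)\le4\,\mathrm{OPT}(\Phi)$. Substituting into (\ref{eq:main}) completes the proof.
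\end{proof}

\end{document}
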